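# Under Lattice Assumptions, the Rank Bound for Sparse Quadratic Programs with Noisy Integer Data Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least-squares problem with $d$ rows, a budget constraint and bounded variables has an optimal solution with at most $d+1$ variables strictly between bounds. We show that, on average, polynomial-time algorithms cannot lower this count to $(1-\epsilon)d$, even when a $0/1$ optimum with about $\epsilon d$ positive variables exists. The data may be any polynomially bounded integer matrix with one random bit added to each entry. We assume that worst-case lattice problems are hard to approximate within quasi-polynomial factors. Polynomial factors suffice with logarithmically many random bits per entry, and hardness for subexponential factors rules out saving even $d^{1/2+\epsilon}$ variables. The main tool is an unconditional theorem on nearly dependent columns of such matrices.

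## 1 Introduction.

The subject of this paper is the problem **QMIP**:

$$\min\ \|Fx-b\|^2$$

$$\text{s.t.}\qquad \sum_j x_j=K,\qquad 0\le x_j\le 1\ \text{ for all } j, \tag{1}$$

$$|supp(x)|\le K, \tag{2}$$

where $F$ is a $d\times n$ matrix. This is a case of the low-rank, or "compact", portfolio model studied by Bienstock [4]. Column $j$ lists the factor exposures of asset $j$, the vector $b$ is a target, and holdings are scaled so that every upper bound is 1.

Without (2) the problem is convex. Linear programming then turns any optimal solution into one with at most $d+1$ variables strictly between bounds, and hence at most $K+d$ positive variables. We call this the *rank bound*. It is the form taken here by the theorems of Carathéodory and Shapley–Folkman.

In the compact problems of [4], the mixed-integer and continuous values agreed to about seven digits. The work lay in finding a sparser solution of the same value, and a "squeeze" heuristic tried to do so by moving variables to their bounds. The NP-hardness proof in [4] uses very large coefficients, and the difficulty is attributed there to badly behaved numbers.

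We ask how far an efficient algorithm can squeeze when the numbers are small and partly random, the gap is zero, and a very sparse optimum is known to exist. Under lattice assumptions, it cannot remove any fixed fraction of the $d$ variables.

### 1.1 The data

A *noisy matrix* has the form

$$F=F^0+gR, \tag{3}$$

where $F^0$ is an arbitrary integer matrix, $g$ is a positive integer, and the entries of $R$ are independent and uniform on $\{0,\dots,N-1\}$, with $N\ge2$. Fixed-point data whose last bit is random is of this form. So is a uniformly random $\pm1$ matrix. We write $M$ for a bound on $|F_{ij}|$ valid for all outcomes.

A *family* specifies, for each $d$ and in time polynomial in $d$, the data $n,N,g,F^0$ and, when needed, an integer vector $b$ or an integer $K$. All these numbers, and $M$, are bounded in absolute value by a fixed polynomial $L=L(d)\ge\max\{d,24\}$. Logarithms are to base 2, and unmarked vector norms are Euclidean.

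### 1.2 Results

In the shortest independent vectors problem, $\mathrm{SIVP}_\gamma$, we are given a basis of a $k$-dimensional lattice. We must find $k$ independent lattice vectors whose maximum length is within a factor $\gamma(k)$ of the best possible. The polynomial-time algorithms known to us achieve only factors $2^{k^{1-o(1)}}$.

Call a task *$\gamma$-hard* if the following holds. Any randomized polynomial-time algorithm that performs it with probability at least $1/\mathrm{poly}(d)$, for all large $d$, yields a randomized polynomial-time algorithm for $\mathrm{SIVP}_\gamma$ on every lattice.

Fix $0<\epsilon<1/2$. We consider three settings, where $t$ is the number of variables to be saved and $\tau$ is a tolerance. The constant $C$ depends only on $\epsilon$ and the polynomial $L$.

| setting | noise | $t$ | $\tau$ | $\gamma(k)$ |
|---|---|---|---|---|
| (a) | $N\ge d^{\epsilon}$ | $\lceil\epsilon d\rceil$ | $d^{-C}$ | $k^{C}$ |
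| (b) | $N\ge2$ | $\lceil\epsilon d\rceil$ | $2^{-C\log^2d}$ | $2^{C\log^2k}$ |
| (c) | $N=2$ | $\lceil d^{1/2+\epsilon}\rceil$ | $2^{-d^{1-\epsilon}}$ | $2^{k^{1-\epsilon}}$ |

Table 1: The three settings.

**Theorem 1.1** *Consider any family in one of the settings of Table 1, with $b$ fixed before the noise is drawn. It is $\gamma$-hard to find a nonzero vector $x$ that has fewer than $d-t$ non-integer entries and satisfies*

$$\|x\|_\infty\le L,\qquad \|Fx-b\|\le\tau\|x\|. \tag{4}$$

For some $b$ no such vector exists. In the next result one always does: the target is the exposure of an undisclosed equal-weight portfolio.

**Theorem 1.2** *Consider any family in one of the settings of Table 1, with*

$$\binom nK\ge(4MK+2)^d. \tag{5}$$

*Let $z$ be a uniformly random $0/1$ vector with $K$ ones, independent of $F$, and let $b=Fz$. Then QMIP and its continuous relaxation both have value zero. Nevertheless, given $F$ and $b$, it is $\gamma$-hard to find a vector $x$ that has fewer than $d-t$ non-integer entries and satisfies*

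$$\|x\|_\infty\le K,\qquad \|Fx-b\|\le\tau/2.$$

*In particular, it is $\gamma$-hard to find an optimal solution of the relaxation with fewer than $d-t$ variables strictly between bounds, or with fewer than $d-t$ positive variables.*

For $K=\lceil\epsilon d\rceil$, condition (5) holds once $n\ge K(4MK+2)^{1/\epsilon}$, which is polynomial in $d$. Thus $d$ extra assets make the problem easy, while about $(1-2\epsilon)d$ extra assets leave it $\gamma$-hard. This is true for every choice of $F^0$.

There is also a consequence in linear algebra. Any $d+1$ columns of $F$ are dependent. Under (5), two distinct $K$-sets of columns have the same sum, so some set of at most $2K$ columns is dependent. By Theorem 1.1 with $b=0$, finding fewer than $d-t$ dependent columns is $\gamma$-hard.

These are statements about search, as $d$ grows, with tolerances finer than the last digit of the data. Section 5 treats random $\pm1$ data at a much coarser tolerance and allows $K$ to exceed $d$. There, under the learning with errors assumption, $d^{1/2-\epsilon}$ extra assets do not help.

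### 1.3 Previous work

For regularized problems with data of rank $d$, Askari, d'Aspremont and El Ghaoui [2] match the best $K$-sparse value using $K+d+2$ variables. Section 4.3 shows that, under our assumptions, the coefficient of $d$ cannot be lowered. For fixed rank, Bienstock and Chen [5] give polynomial-time approximation algorithms. Worst-case inapproximability results for sparse solutions appear in [8], [3]; they use specially constructed matrices.

The closest work is on average-case hardness. Gupte, Vafa and Vaikuntanathan [9] reduce lattice problems to sparse regression, adding constraints through which sparsity forces integrality. Vafa and Vaikuntanathan [16] prove lattice hardness for nearly annihilating a Gaussian matrix with a vector whose entries are required to be $\pm1$, or $0,\pm1$.

In our setting nothing forces integrality, since the algorithm may use almost $d$ arbitrary real coefficients. The new ingredient is Theorem 3.2, which shows that any such solution still contains a short integer relation. For random sign matrices, the threshold for the existence of sparse dependencies is studied in [7].

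The link between small singular values and arithmetic structure is due to Tao and Vu [15] and Rudelson and Vershynin [14]. Section 2 adapts the greedy dissociated-set argument of [15]. The determinant potential in Section 3 is familiar from online regression. Writing a modular instance in digits is a standard cryptographic device; see, for example, [6].

## 2 Concentration of a noisy row.

Suppose a noisy row has a fair chance of being short in some norm. We show that, in this norm, every unit vector $e_j$ is close to a simple rational combination of a few unit vectors.

**Lemma 2.1** *Let $\|\cdot\|_*$ be a norm on $\mathbb R^w$, let $s\in\{w-1,w\}$, and let*

$$a=a^0+g\sum_{j\le s}\xi_je_j,$$

*where $a^0$ is fixed, $g\ge1$, and the $\xi_j$ are independent and uniform on $\{0,\dots,N-1\}$. Suppose $\Pr[\|a\|_*\le\eta]>p>0$. Then there are a set $J$ of indices, a positive integer $D$, and vectors $f_1,\dots,f_w$ supported on $J$, such that:*

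1. *$|J|\le1+2\log(1/p)/\log N$, and $f_j=e_j$ for $j\in J$;*
2. *$D\le p^{-2}$, and $D=1$ if $N=2$;*
3. *for all $j$, the vector $Df_j$ is integral, $\|f_j\|_1\le DNw$, and $\|e_j-f_j\|_*\le2\eta D$.*

*Proof.* Choose $N_1,\dots,N_s$ in order. Let $N_j$ be the largest integer in $[1,N]$ such that

$(*)$ every nonzero integer vector $v$ supported on $\{1,\dots,j\}$, with $|v_i|<N_i$ for all $i\le j$, has $\|v\|_*>2\eta$.

The value $N_j=1$ satisfies $(*)$ by induction, so the choice is well defined.

Divide the range of $\xi_j$ into $\lceil N/N_j\rceil$ intervals of at most $N_j$ integers. By $(*)$, each product of intervals contains at most one outcome with $\|a\|_*\le\eta$.

Put $h=\lceil N/N_j\rceil$. If $h=1$ then $h/N=1/N_j$. Otherwise $N\ge(h-1)N_j+1$, which gives $h/N\le2/(N_j+1)$. In both cases $h/N\le N_j^{-1/2}$. Therefore

$$\prod_{j\le s}N_j\le p^{-2}. \tag{6}$$

Let $J$ consist of the indices with $N_j=N$, together with $w$ if $s=w-1$. Let $I=\{j:1<N_j<N\}$ and $D=\prod_{j\in I}N_j$. The bounds on $|J|$ and $D$ follow from (6). Also $2^{|I|}\le D$, and $I$ is empty when $N=2$.

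For $j\notin J$, condition $(*)$ fails when $N_j$ is increased by one. A violating vector must have $|v_j|=N_j$. So there are integers $c_{ji}$ with $|c_{ji}|<N_i$ and

$$\Big\|N_je_j-\sum_{i<j}c_{ji}e_i\Big\|_*\le2\eta. \tag{7}$$

Only indices $i\in I\cup J$ can have $c_{ji}\ne0$. Set $f_j=e_j$ for $j\in J$, and recursively $f_j=N_j^{-1}\sum_{i<j}c_{ji}f_i$ for $j\notin J$. By induction, $f_j$ becomes integral when multiplied by $\prod_{i\in I,\,i\le j}N_i$, which divides $D$.

For $j\notin J$, write $\alpha_j=N_j\|f_j\|_1$ and $\beta_j=N_j\|e_j-f_j\|_*$. The recursion and (7) give

$$\alpha_j\le Nw+\sum_{i\in I,\,i<j}\alpha_i,\qquad \beta_j\le2\eta+\sum_{i\in I,\,i<j}\beta_i.$$

Each right-hand side at most doubles when $j$ passes an element of $I$. Hence $\alpha_j\le DNw$ and $\beta_j\le2\eta D$, which proves item 3. ∎

## 3 Dependent columns.

Small entries alone do not force a dependency to have small coefficients.

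**Example 3.1** *The system $2x_j-x_{j+1}=0$, $1\le j<w$, can be padded with any number of zero rows. Its smallest nonzero integer solution has an entry of size $2^{w-1}$.*

We show that noise excludes this behavior in all sufficiently tall submatrices at once. Fix an integer $1\le t<d$ and put $\lambda=d/t$. Define

$$\Delta=\begin{cases}1&N=2,\\ L^{24\lambda}&N>2,\end{cases}\qquad \Lambda=\Delta^2L^8,\qquad r=1+\frac{24\lambda\log L}{\log N},$$

$$H=\Lambda^{r+2},\qquad \theta=H^{-4\lambda}.$$

Since $N\le L$, we have

$$\log H=O(\lambda\log^2L)\ \text{ if }N=2,\qquad \log H=O\Big(\frac{\lambda^2\log^2L}{\log N}\Big)\ \text{ always}. \tag{8}$$

Call a matrix *admissible* if it has between 1 and $d-t$ columns, and these are columns of $F$ with distinct indices, together with at most one further integer column $c$ with $\|c\|_\infty\le L^4$. The column $c$ will account for the variables at their bounds. We write $\sigma_{\min}(B)=\min_{\|x\|=1}\|Bx\|$, and $\|B\|_F$ for the Frobenius norm.

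**Theorem 3.2** *Let $F$ be a noisy matrix and $L\ge\max\{24,d,n,N,M\}$. With probability at least $1-2^{-d}$, every admissible $B$ with $\sigma_{\min}(B)\le\theta$ has a nonzero integer vector $y$ with $By=0$ and $\|y\|\le H$.*

*Proof.* Put $\eta=1/H$ and $p=L^{-12\lambda}$. Note that $\theta\le\eta$, and that every admissible $B$ has $\|B\|_F\le L^5$.

*Step 1: many rows add little.* Fix the column indices and, if present, the vector $c$. The resulting matrix $B$ has $w\le d-t$ columns and independent rows $a_1,\dots,a_d$. Define

$$G_i=I+\theta^{-2}\sum_{h\le i}a_ha_h^T,\qquad \|v\|_{(i)}=(v^TG_i^{-1}v)^{1/2},$$

with $G_0$ the identity. Then

$$\det G_i=\big(1+\theta^{-2}\|a_i\|_{(i-1)}^2\big)\det G_{i-1}.$$

Call row $i$ *quiet* if $\|a_i\|_{(i-1)}\le\eta$. We claim that at least $t/2$ rows are quiet.

Every eigenvalue of $G_d$ is at most $(L^6/\theta)^2$. Every row that is not quiet multiplies the determinant by more than $(\eta/\theta)^2\ge1$. If the claim failed, we would have

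$$(\eta/\theta)^{d-t/2}<(L^6/\theta)^{d-t}.$$

This gives $\theta^{-t/2}<(L^6H)^d\le H^{2d}$, contrary to the definition of $\theta$.

*Step 2: some row was likely to be quiet.* Let $\pi_i$ be the conditional probability that row $i$ is quiet, given the earlier rows. Call row $i$ *surprising* if it is quiet and $\pi_i\le p$. Whatever the earlier rows are, row $i$ is surprising with conditional probability at most $p$. So the probability of at least $t/2$ surprising rows is at most

$$2^dp^{t/2}=2^dL^{-6d}.$$

There are at most $(2L)^d$ choices of column indices, and at most $(3L^4)^d$ choices for $c$, counting its absence. The union bound over all of them is at most $(12/L)^d\le2^{-d}$.

Outside this exceptional event, Step 1 shows that every admissible $B$ has a row $i$ with $\pi_i>p$. Since we took a union over all $c$, this includes vectors $c$ chosen after seeing $F$.

*Step 3: reduction to few unknowns.* Let $B$ be admissible, with $\|x\|=1$ and $\|Bx\|\le\theta$. Take a row $i$ with $\pi_i>p$. Apply Lemma 2.1 to the distribution of this row and the norm $\|\cdot\|_{(i-1)}$. We obtain $|J|\le r$ and $D\le\Delta$.

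Let $T$ be the $w\times|J|$ integer matrix whose row $j$ is $Df_j$, restricted to $J$. Its rows indexed by $J$ form $D$ times the identity, and $\|T\|_F\le\Delta^2L^3$.

We have $x^TG_{i-1}x\le1+\theta^{-2}\|Bx\|^2\le2$. By Cauchy–Schwarz, $|x^Tv|\le2\|v\|_{(i-1)}$ for every $v$. Taking $v=e_j-f_j$ gives $|x_j-f_j^Tx|\le4\eta D$, and so

$$\|Dx-Tx_J\|\le4\sqrt w\,\eta D^2\le\eta\Delta^2L\le\tfrac12. \tag{9}$$

It follows that $J$ is nonempty and $\|x_J\|\ge1/(2\Delta^2L^3)$.

*Step 4: integrality.* The integer matrix $E=BT$ has $|J|\le r$ columns and $\|E\|_F\le\Lambda$. By (9),

$$\|Ex_J\|\le\Delta\theta+\eta\Delta^2L^6\le2\eta\Delta^2L^6.$$

Therefore

$$\sigma_{\min}(E)\le4\eta\Delta^4L^9\le\eta\Lambda^2=\Lambda^{-r}.$$

If $E$ had independent columns, then $\det(E^TE)\ge1$, which would give $\sigma_{\min}(E)\ge\Lambda^{1-|J|}>\Lambda^{-r}$. So its columns are dependent.

By Cramer's rule and Hadamard's inequality, $Eu=0$ for some nonzero integer $u$ with $\|u\|_\infty\le\Lambda^{r-1}$. Let $y=Tu$. Then $By=0$, and $y\ne0$ because $y_J=Du$. Finally,

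$$\|y\|\le\Delta^2L^3\sqrt L\,\Lambda^{r-1}\le H.\qquad ∎$$

## 4 The reduction.

In the short integer solution problem (SIS) we are given a uniformly random matrix $W\in\mathbb Z_q^{k\times n}$. We must find a nonzero integer vector $y$ with $Wy\equiv0\pmod q$ and $\|y\|\le\beta$. We use the following theorem of Ajtai [1] and Micciancio and Regev [10], in the form given in [11, Theorem 4.1.2].

**Theorem 4.1** *Let $n$ be polynomial in $k$. There is a polynomial $P$ such that, for any $\beta\ge1$ and $q\ge\beta P(k)$, a polynomial-time algorithm solving SIS with inverse-polynomial probability yields a randomized polynomial-time algorithm for worst-case $\mathrm{SIVP}_\gamma$, with $\gamma=\beta P(k)$.*

In our application $\log q=o(k)$.

### 4.1 Recovering an integer vector

**Lemma 4.2** *Suppose the conclusion of Theorem 3.2 holds, $b$ is integral with $\|b\|_\infty\le L$, and $\tau\le\theta/L^2$. From a rational vector $x$ as in Theorem 1.1 we can compute, in polynomial time, a nonzero integer $y$ such that $\|y\|\le L^2H$ and $Fy$ is an integer multiple of $b$.*

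*Proof.* Let $S$ index the non-integer entries of $x$, and let $x^0$ be $x$ with these entries set to zero. Put $c=Fx^0-b$. Then $c$ is integral and $\|c\|_\infty\le L^4$. There are three cases.

- If $c=0$ and $x^0\ne0$, return $y=x^0$.
- If $c=0$ and $x^0=0$, let $B=F_S$. Then $x_S\ne0$ and $\|Bx_S\|\le\tau\|x_S\|$.
- If $c\ne0$, let $B=[F_S\ \ c]$. Then $\|B(x_S,1)\|=\|Fx-b\|\le\tau L^2\le\theta$.

In the last two cases $B$ is admissible and $\sigma_{\min}(B)\le\theta$, so its columns are exactly dependent.

Find a minimal dependent set of columns of $B$ by Gaussian elimination. It is again admissible, so its kernel contains a nonzero integer vector of norm at most $H$. This kernel is one-dimensional. Its primitive integer vector, which we can compute, therefore has norm at most $H$.

Write that vector as $(v,v_0)$, where $v$ is supported on $S$ and $v_0$ is the coefficient of $c$ (zero if $c$ is not used). We have $v\ne0$, because $c$ is only used when it is nonzero. Return $y=v+v_0x^0$. The two terms have disjoint supports, so $y\ne0$. Moreover $Fy=v_0b$ and $\|y\|\le H+HL^{3/2}\le L^2H$. ∎

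### 4.2 Placing a lattice problem in the noise

*Proof of Theorem 1.1.* Given $k$, take the member of the family with $d=k^2$. By (8), $\log H$ is

- $O(\log d)$ in setting (a),
- $O(\log^2d)$ in setting (b),
- $O(d^{1/2-\epsilon}\log^2d)$ in setting (c).

Since $\log(1/\theta)=4\lambda\log H$, in each setting $\tau\le\theta/L^2$ for a suitable $C$ and large $d$.

Let $\beta=\lceil L^2H\rceil$, and let $q$ be the least integer with $q\ge\beta P(k)$ and $q\equiv1\pmod g$. Let $\ell$ be least with $N^\ell\ge q\,2^{\log^2d}$. Then $\ell=o(k)$, so $(k+1)\ell\le d$ for large $k$.

Let $\Gamma$ be the $(k+1)\times d$ matrix that combines $k+1$ disjoint groups of $\ell$ rows, each with weights $1,N,\dots,N^{\ell-1}$. The entries of $\Gamma R$ are independent and uniform on $\{0,\dots,N^\ell-1\}$. Using the Euclidean algorithm, compute a unimodular matrix $U$ such that the first $k$ entries of $U\Gamma b$ are zero.

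Given an SIS matrix $W$, append a uniformly random row to obtain $W'$. We choose $R$ so that

$$U\,\Gamma\,(F^0+gR)\equiv W'\pmod q. \tag{10}$$

Both $U$ and $g$ are invertible modulo $q$, so (10) prescribes independent uniform residues for the entries of $\Gamma R$. Choose each entry uniformly among the integers in $[0,N^\ell)$ with the prescribed residue, and use its base-$N$ digits as entries of $R$. Fill the unused rows of $R$ at random.

The resulting $F$ is within total variation distance $dn\,2^{-\log^2d}$ of the distribution (3). So, with inverse-polynomial probability, the assumed algorithm succeeds and the conclusion of Theorem 3.2 holds.

Lemma 4.2 then gives a nonzero integer $y$ with $\|y\|\le\beta$ and $Fy=v_0b$. By (10) and the choice of $U$, we have $Wy\equiv0\pmod q$. Now apply Theorem 4.1. The factor $\beta P(k)$ is at most the value of $\gamma$ in Table 1, for a suitable $C$ and large $k$. ∎

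### 4.3 Application to QMIP

*Proof of Theorem 1.2.* The vector $z$ is feasible and has value zero. For hardness we use the standard argument that inverting a compressing map produces collisions.

Given $F$, draw $z$ and run the assumed algorithm on $(F,Fz)$. For fixed $F$ and fixed random choices of the algorithm, the output $x$ depends only on $Fz$, which takes at most $(2MK+1)^d$ values. Each output is at distance less than $1/2$ from at most one $0/1$ vector. By (5),

$$\Pr\big[\|x-z\|<1/2\big]\le2^{-d}.$$

If the algorithm succeeds and $\|x-z\|\ge1/2$, then $\|F(x-z)\|\le\tau\|x-z\|$. The vector $x-z$ has the same non-integer positions as $x$, and $\|x-z\|_\infty\le K+1\le n\le L$. So it solves the task of Theorem 1.1 with right-hand side zero. ∎

Theorem 1.2 also applies to the other models discussed in [4]. We keep its hypotheses.

**Full-rank objectives.** Add a diagonal term $\rho\|x\|^2$, where $0<\rho\le\tau^2/(4\alpha K)$ and $\alpha\ge1$. The mixed-integer value is at most $\rho K$. Any $x$ satisfying (1) whose objective is within a factor $\alpha$ of this value has $\|Fx-b\|\le\tau/2$. Finding one with fewer than $d-t$ positive variables is thus $\gamma$-hard. In setting (a), any polynomial factor $\alpha$ is covered by some inverse-polynomial $\rho$.

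For $\alpha=1$ the constraints (1) may be dropped, because the objective itself gives $\|x\|^2\le K$. This is the model of [2]. Taking $K=\lceil\epsilon d\rceil$ with $\epsilon$ small shows that, if polynomial-factor SIVP is hard, no polynomial-time algorithm replaces $K+d+2$ by $K+cd$ with a constant $c<1$.

**Minimum transaction levels.** Replace (2) by the requirement that every positive variable be at least $\alpha$, where $K/(d-t)<\alpha\le1$. The vector $z$ remains feasible, and every feasible vector has fewer than $d-t$ positive entries. Finding an optimum is again $\gamma$-hard.

## 5 Coarse tolerances and large $K$.

When $K\ge d$, Theorem 1.2 still limits squeezing, but it does not exclude a solution with $K+1$ positive variables. Here we treat that case for a uniformly random $\pm1$ matrix $F$ and $b=0$. We assume that $K$ is even and

$$K^3(K+1)^{d/K}\le n\le d^{O(1)}. \tag{11}$$

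For example, one may take $K\ge d$ polynomial in $d$ and $n=2K^4$. Condition (11) implies $K\ge\sqrt d$ for large $d$.

### 5.1 The gap is zero

**Lemma 5.1** *Under these assumptions, QMIP has value zero with probability at least $e^{-1/K}$.*

*Proof.* Let $X$ count the $K$-sets of columns that sum to zero. A sum of $K$ random signs vanishes with probability

$$p=\int_0^1\cos^K(2\pi u)\,du\ge\frac1{K+1}.$$

By Fourier inversion and Hölder's inequality, a sum of $K-j$ signs takes any given value with probability at most $p^{1-j/K}$. So two $K$-sets with $j$ common elements both sum to zero with probability at most $p^{2d}(K+1)^{jd/K}$.

Two random $K$-sets share exactly $j$ elements with probability at most $\binom Kj(K/n)^j$. Hence

$$\frac{\mathbb E X^2}{(\mathbb EX)^2}\le\Big(1+\frac Kn(K+1)^{d/K}\Big)^K\le e^{1/K}.$$

The result follows from $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2$. ∎

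### 5.2 Extra variables

A *learning with errors* (LWE) sample is a pair $(a,\ a^Ts+e\bmod q)$, where $a\in\mathbb Z_q^k$ is uniform, $s\in\mathbb Z_q^k$ is a uniform secret common to all samples, and $e$ is a small error [13]. We take $q$ to be a power of two bounded by a polynomial in $k$, and $e$ to be a rounded Gaussian of standard deviation $\sqrt k$, truncated to $|e|\le k$.

The *LWE assumption* is that no polynomial-time algorithm distinguishes polynomially many such samples from uniform pairs with inverse-polynomial advantage.

**Theorem 5.2** *Assume LWE, and fix $0<\epsilon<1/2$. Let $F$ be a uniformly random $\pm1$ matrix, with $K$ even and (11) satisfied. No polynomial-time algorithm finds, with probability at least $1/\mathrm{poly}(d)$ for all large $d$, a vector $x$ satisfying (1) and*

$$|supp(x)|\le K+d^{1/2-\epsilon},\qquad \|Fx\|\le d^{1/2-\epsilon}. \tag{12}$$

*Proof.* We build from LWE samples a matrix that almost surely has no such $x$.

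Given $k$, let $d=\lceil k^{4/\epsilon}\rceil$, and let $q=2^\ell$ be the least power of two with $q\ge200nk$. Put $h=(k+1)\ell$ and $m=\lfloor d/h\rfloor$. Note that $h=O(d^{\epsilon/4}\log d)$.

Form a $0/1$ matrix $R$ from $m$ blocks $R_1,\dots,R_m$ of $h$ rows each, filling any remaining rows at random. Block $i$ uses its own secret $s_i$ and a uniform shift $\phi_i\in\{0,\dots,q-1\}$. Its column $j$ is the binary expansion of $(a_{ij},y_{ij})$, where

$$y_{ij}=(a_{ij}^Ts_i+e_{ij}+\phi_i)\bmod q.$$

Let $F$ have entries $2R_{ij}-1$. If the samples are replaced by uniform pairs, $F$ is exactly uniform.

Define a weight vector $u_i\in[-\frac12,\frac12]^h$ as follows. The bit of value $2^\nu$ in $y_{ij}$ has weight $2^\nu/q$. The bit of value $2^\nu$ in coordinate $l$ of $a_{ij}$ has weight $-2^\nu s_{il}/q$, reduced modulo 1. Then

$$(u_i^TR_i)_j=\omega_{ij}+\frac{y_{ij}}q\equiv\frac{\phi_i+e_{ij}}q\pmod1, \tag{13}$$

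where $\omega_{ij}$ does not depend on $\phi_i$.

Suppose $x$ satisfies (1) and (12). Let $S$ be its support, $\kappa=|S|$ and $\mu=\mathbf 1_S-x$. Then $\mu\ge0$ and $\|\mu\|_1=\kappa-K\le d^{1/2-\epsilon}$. In particular $K\le\kappa\le2K$.

We approximate $\mu$ by Maurey's sampling argument [12]. Draw $Q=\lceil d^{1-\epsilon}\rceil$ indices independently with probabilities proportional to $\mu$, and give each draw weight $(\kappa-K)/Q$. (If $\mu=0$, take $\mu'=0$.) Columns of $R$ have squared norm at most $d$, so some outcome $\mu'$ satisfies

$$\|R(\mu-\mu')\|^2\le(\kappa-K)^2d/Q\le d^{1-\epsilon}.$$

The pair $(\kappa,\mu')$ belongs to a fixed list of at most $n^{Q+1}$ pairs. For each pair on the list define

$$\psi_i=\frac{\kappa\phi_i}q-u_i^T\Big(\frac K2\mathbf 1+R_i\mu'\Big).$$

For the pair obtained from $x$, we have $R\mathbf 1_S=\frac K2\mathbf 1+R\mu'+v$, where $v=\frac12Fx+R(\mu-\mu')$. Let $v_i$ be the part of $v$ in block $i$. Summing (13) over $S$ gives

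$$\psi_i\equiv u_i^Tv_i-\frac1q\sum_{j\in S}e_{ij}\pmod1.$$

The last term is at most $1/200$ in absolute value, and

$$\sum_i(u_i^Tv_i)^2\le\frac h4\|v\|^2\le h\,d^{1-\epsilon}=o(m).$$

So, for large $d$, at least half of the $\psi_i$ are within $1/100$ of an integer.

We show that this is unlikely for every pair on the list. Fix a pair, and all random choices except the shifts. When $\phi_i$ increases by one, each $y_{ij}$ increases by one or drops by $q-1$. Since $\|\mu'\|_1=\kappa-K$, the value $\psi_i$ increases by at least $K/q$. Also $y_{ij}$ at $\phi_i=q-1$ is at least its value at $\phi_i=0$ minus one, so the total increase of $\psi_i$ is at most $\kappa$.

The probability that $\psi_i$ is within $1/100$ of an integer is therefore at most

$$\frac{\kappa+2}q\Big(\frac q{50K}+1\Big)\le0.09.$$

The shifts are independent. Hence the probability that some $x$ satisfies (1) and (12) is at most

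$$n^{Q+1}\,2^m(0.09)^{m/2}=2^{-\Omega(m)},$$

because $Q\log n=o(m)$.

An algorithm as in the statement would thus distinguish this matrix from a uniform one, since its output can be checked. Replacing the blocks by uniform ones, one at a time, gives a distinguisher for a single secret and loses only a factor $m$ in the advantage. This contradicts the LWE assumption. ∎

Two ranges remain open. For $K\ge d$, the number of extra assets needed on random sign matrices lies, under LWE, between $d^{1/2-\epsilon}$ and $d$. We also do not know whether the saving $t=d^{1/2+\epsilon}$ in setting (c) can be lowered to $d^\epsilon$.
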